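# The Zeros of Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi differential privacy curve of a mechanism is, up to a factor, the logarithm of a function that makes sense at complex orders. We ask where this function vanishes. For randomized response, Laplace noise, Gaussian noise, several other standard mechanisms, and all their compositions, every zero has real part $1/2$.

We draw two consequences. First, such a composition with Kullback–Leibler divergence $\rho$ satisfies the $(\epsilon,\delta)$ guarantee of the Gaussian mechanism with the same $\rho$, with no error term, once $\epsilon\ge\rho+6\sqrt{2\rho}$. In this range we obtain the optimal advanced composition theorem for a quadratic privacy budget. Second, $m$ orders determine the curve on an interval with relative error $\Theta(R^{-m}/m)$ for an explicit $R>1$, and no continuous summary by $m$ real numbers achieves a better rate.

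## I. Introduction

Rényi differential privacy (RDP), due to Mironov [1], describes a mechanism by a curve indexed by an order $\alpha\ge1$. Curves add under composition. An accountant typically stores the sum at a few orders and converts it to an $(\epsilon,\delta)$ statement at the end.

Both steps lose information. The stored values say little about the orders between them, and the conversion must allow for the worst mechanism consistent with the curve. Mironov computed the curves of randomized response, Laplace noise and Gaussian noise. He observed that thirteen orders describe a composition of the three almost perfectly, and asked for formal bounds of this kind.

We start from a different question about the same three formulas: *where are their complex singularities?* Each curve has the form $\frac1{\alpha-1}\log M(\alpha)$, where $M$ is entire and $M(\alpha)=M(1-\alpha)$. The singularities are the zeros of $M$, and they all lie on the line $\operatorname{Re}\alpha=1/2$. The property survives composition, which multiplies the functions $M$. It also holds for discrete Laplace, logistic and Cauchy noise, and for the $\ell_2$ mechanism in every dimension.

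The location of the zeros controls both losses. Our main result is that it makes the Gaussian privacy profile an exact upper bound for small $\delta$. This is not a limit theorem: the components may be few, large and unequal. Since randomized response dominates every pure differentially private mechanism, the bound applies to all compositions of such mechanisms. The zeros also allow the curve to be interpolated with exponential accuracy, which answers Mironov's question for the mechanisms he considered.

Section II reviews earlier work. Section III defines the property, and Section IV proves the Gaussian bound. Section V derives the composition theorem. Section VI verifies the property for basic mechanisms (Table I). Section VII determines how many orders must be stored, and Section VIII lists open questions.

## II. Privacy Accounting and Its Tools

**Rényi curves [1].** Let $P,Q$ be mutually absolutely continuous distributions, identified with their densities. Let $L=\log(P/Q)$ be the privacy loss, and put
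$$M(\alpha)\triangleq\int P^\alpha Q^{1-\alpha}=\mathrm E_P\,e^{(\alpha-1)L},\qquad D_\alpha(P\|Q)=\frac{\log M(\alpha)}{\alpha-1}.$$
We call $\alpha\mapsto D_\alpha(P\|Q)$ the *curve* of the pair. Its limit $D_1$ is the Kullback–Leibler divergence. The bound $D_\alpha\le\alpha\rho$ for all $\alpha>1$ and all adjacent inputs is $\rho$-zero-concentrated differential privacy (zCDP) [2].

**Profiles and dominating pairs.** The *profile* of the pair is
$$\delta_{P,Q}(\epsilon)\triangleq\int(P-e^\epsilon Q)_+=\mathrm E_P(1-e^{\epsilon-L})_+.$$
The pair *dominates* a mechanism $f$ if $\delta_{f(D),f(D')}\le\delta_{P,Q}$ on all of $\mathbb R$ for all adjacent $D,D'$. In that case $f$ is $(\epsilon,\delta_{P,Q}(\epsilon))$-differentially private (DP), and its RDP curve is at most the curve of the pair. An adaptive composition is dominated by the product of dominating pairs of its components, provided these pairs are fixed in advance [3], [4].

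The Gaussian pair with $D_1=\rho$ has profile [5]
$$\delta_\rho(\epsilon)\triangleq\Phi(-z)-e^\epsilon\,\Phi(-z-\sqrt{2\rho}),\qquad z=\frac{\epsilon-\rho}{\sqrt{2\rho}},$$
where $\Phi$ is the standard normal distribution function.

**Composition and conversion.** The optimal guarantee for a given list of $(\epsilon_i,\delta_i)$-DP mechanisms is known [6], [7], but is #P-hard to evaluate exactly. Advanced composition [8] replaces the list by a budget such as $\rho=\frac12\sum\epsilon_i^2$. The standard sharp route passes through zCDP and the conversion of Canonne, Kamath and Steinke [9]. Its $\delta$ exceeds $\delta_\rho$ by a factor of order $\sqrt{\log(1/\delta)}$.

Riess et al. [10] found the optimal conversion that uses only an upper bound on the curve. Chen, Pandey and Awan [11] showed that the best Gaussian profile implied by $\rho$-zCDP has parameter at least $\pi\rho/2$. Central limit theorems [3] and the saddle-point accountant [12] give approximations whose errors depend on the components. We know of no earlier bound by $\delta_\rho$ itself.

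The closest results in probability concern weighted sums of random signs. Their tails are at most $3.18$ times the Gaussian tail [13], and at most $1+O(1/z)$ times it at $z$ standard deviations [14]. Like [12] and [14], we use exponential tilting.

**Choice of orders.** Values between stored orders are usually bounded by convexity of $\log M$ [15], with an error polynomial in the spacing. Zhu, Dong and Wang [4] do accounting with $M$ at complex orders. We are not aware of a previous study of its zeros.

**Zeros of Laplace transforms.** Distributions whose Laplace transforms have only imaginary zeros appear in work of Pólya [16] and of Lee and Yang [17]. We use a theorem of Newman [18, Proposition 2]. Suppose that $\mathrm E e^{sX}$ is even, is bounded in modulus by $Ce^{C|s|^2}$, and has only imaginary zeros $\pm it_j$. Then
$$\mathrm Ee^{sX}=e^{\rho_0s^2}\prod_j\left(1+s^2/t_j^2\right),\qquad\rho_0\ge0,\quad\sum_jt_j^{-2}<\infty.\tag{1}$$
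Other borrowed techniques are credited where they are used.

## III. Lee–Yang Pairs

Throughout the paper,
$$s\triangleq\alpha-\tfrac12,\qquad u\triangleq\alpha(\alpha-1)=s^2-\tfrac14.$$

**Definition 1.** $(P,Q)$ is a *Lee–Yang pair* if

1. $M(\alpha)=M(1-\alpha)\le Ce^{C\alpha^2}$ for some $C$ and all real $\alpha$, and
2. every complex zero of $M$ has real part $1/2$.

The symmetry in the first condition says that $L$ has an even distribution under the measure $\sqrt{PQ}$, since $M(\alpha)=\int e^{sL}\sqrt{PQ}$.

**Composition.** The function $M$ of a product pair is the product of the functions of its factors. Hence products of Lee–Yang pairs are Lee–Yang.

**Product formula.** The zeros determine the curve up to a Gaussian term.

**Proposition 1.** *Let $(P,Q)$ be a Lee–Yang pair with zeros $\frac12\pm it_j$, $t_j>0$, and let $\lambda_j=\frac14+t_j^2$. For some $\rho_0\ge0$,*
$$M(\alpha)=e^{\rho_0u}\prod_j\left(1+\frac u{\lambda_j}\right),\qquad\rho\triangleq D_1(P\|Q)=\rho_0+\sum_j\frac1{\lambda_j}.\tag{2}$$

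*Proof.* Apply (1) to $L$ under the normalized measure $\sqrt{PQ}$, and divide by the same identity at $s=1/2$, where $M=1$. The second formula is the value of $M'(1)$. ∎

*Remark 1.* Formula (2) gives $D_\alpha\le\alpha D_1$, a form of Newman's Gaussian bound on moment generating functions. For Laplace and discrete Laplace noise, Harrison and Manurangsi [19] proved this inequality by direct calculation.

## IV. Lee–Yang Pairs and $(\epsilon,\delta)$-DP

**Proposition 2 (Gaussian bound).** *If $(P,Q)$ is a Lee–Yang pair with $D_1(P\|Q)=\rho>0$, then*
$$\delta_{P,Q}(\epsilon)\le\delta_\rho(\epsilon)\qquad\text{for all }\epsilon\ge\rho+6\sqrt{2\rho}.$$

The proof weighs two effects against each other. At the relevant real order, the zeros make $M$ smaller than its Gaussian counterpart by a factor $e^{-\Delta}$. On the other hand, the loss may be discrete, which can raise $\delta$. The product formula confines the second effect to frequencies of order $\Delta^{-1/2}$ and above. The next lemma, proved in the Appendix, removes those frequencies for a fraction of the gain.

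We write $\hat k(t)=\int k(x)e^{-itx}\,dx$.

**Lemma 1.** *Let $a,T>0$ and $k(x)=(e^{-ax}-e^{-(a+1)x})\mathbf 1_{x>0}$. There is a continuous integrable $k_T\ge k$ such that $\hat k_T$ vanishes outside $[-T,T]$ and $\int(k_T-k)\le\pi^2/(6T^2)$.*

*Proof of Proposition 2.* Put
$$z=\frac{\epsilon-\rho}{\sqrt{2\rho}}\ge6,\qquad a=\frac z{\sqrt{2\rho}},\qquad\theta=\frac a{a+1},\qquad u_0=a(a+1).$$
With $k$ as in Lemma 1, Fourier inversion gives
$$\delta\triangleq\delta_{P,Q}(\epsilon)=\mathrm E_P\!\left[e^{a(L-\epsilon)}k(L-\epsilon)\right]=\frac1{2\pi}\int\hat k(t)\,M(1+a+it)\,e^{-(a+it)\epsilon}\,dt.\tag{3}$$
Substitute $t=a\tau$, and let
$$\zeta=(1+i\tau)(1+i\theta\tau),\qquad\xi=\zeta-1=-\theta\tau^2+i(1+\theta)\tau.$$
At $\alpha=1+a+it$ we have $u=u_0\zeta$ and $\hat k(t)=1/u$. Since $\epsilon=\rho(2a+1)$, we also have $\rho u-(a+it)\epsilon=-z^2(1+\tau^2)/2$.

Define
$$w_j=\frac{u_0}{\lambda_j},\qquad v_j=\frac{w_j}{1+w_j},\qquad b=\sum_jw_jv_j,\qquad\Delta=\sum_j\bigl(w_j-\log(1+w_j)\bigr).$$
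Using $1+w_j\zeta=(1+w_j)(1+v_j\xi)$ and $w_j=v_j+w_jv_j$ in (2), we obtain
$$M(1+a+it)\,e^{-(a+it)\epsilon}=e^{-z^2(1+\tau^2)/2-\Delta}F,\qquad F\triangleq e^{-b\xi}\prod_j(1+v_j\xi)e^{-v_j\xi}.\tag{4}$$
From now on $\mathrm E$ is expectation over $\tau\sim N(0,z^{-2})$. The Gaussian pair has $\Delta=0$ and $F=1$, so (3) yields
$$\delta=c_0e^{-\Delta}\,\mathrm E[F/\zeta],\qquad\delta_\rho(\epsilon)=c_0\Gamma,\qquad\text{where}\quad c_0=\frac{e^{-z^2/2}}{(a+1)z\sqrt{2\pi}},\quad\Gamma=\mathrm E[1/\zeta].$$
If $\Delta=0$, there are no zeros and equality holds. Assume that $\Delta>0$.

As a function of $-\tau$, $1/\zeta$ is the characteristic function of $Y=Y_1+\theta Y_2$, where $Y_1,Y_2$ are independent standard exponentials. Thus $\Gamma$ is the mean of $e^{-Y^2/(2z^2)}$. The second moment of $Y$ is at most $6$, so
$$\tfrac{11}{12}\le1-3/z^2\le\Gamma\le1.$$

Let $\Lambda=\log(\frac{12}{11}z\sqrt{2\pi})$. We distinguish three cases.

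*Case I: $\Delta\ge\Lambda-\theta$.* The maximum of $k$ is $\theta^a/(a+1)\le e^{-\theta}/(a+1)$. By the first expression in (3), and (4) at $t=0$,
$$\delta\le c_0\,z\sqrt{2\pi}\,e^{-\Delta-\theta}\le\tfrac{11}{12}c_0\le c_0\Gamma.$$

In the other two cases $\Delta<\Lambda-\theta$, and they share some estimates. Since $w-\log(1+w)=\int_0^w\frac{x\,dx}{1+x}\ge\frac{w^2}{2(1+w)}$, we have
$$\sum_jv_j^2\le b\le2\Delta.$$
Choose $T^2=4u_0/\Delta$. The event $G=\{|t|\le T\}$ is then $\{\Delta\theta\tau^2\le4\}$. Put $\kappa=(1+4\theta+\theta^2)\Delta$. The inequality $|(1+x)e^{-x}|\le e^{|x|^2/2}$, valid for complex $x$, shows that on $G$
$$|F|\le e^{2\Delta\theta\tau^2+\Delta|\xi|^2}=e^{\kappa\tau^2+\Delta\theta^2\tau^4}\le e^{(\kappa+4)\tau^2}.\tag{5}$$

Because $\Lambda\ge2$, the function $(1+4\theta+\theta^2)(\Lambda-\theta)$ increases on $[0,1]$. Hence $\kappa\le6\min(\Delta,\Lambda-1)$. Moreover, $(12\Lambda-4)/z^2$ decreases in $z$, and $\Lambda<2.8$ at $z=6$. Therefore
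$$\mathrm E[\mathbf 1_G|F|]\le\left(1-\frac{2\kappa+8}{z^2}\right)^{-1/2}\le J(\Delta)\triangleq\left(\frac79-\frac{\min(\Delta,1.8)}3\right)^{-1/2}.$$
Now replace $k$ by $k_T$ in (3), which can only increase the value. Since $u_0|\hat k_T-\hat k|\le\pi^2\Delta/24\le0.412\Delta$,
$$\delta/c_0\le e^{-\Delta}\Bigl(\operatorname{Re}\mathrm E[\mathbf 1_GF/\zeta]+0.412\,\Delta\,J(\Delta)\Bigr).\tag{6}$$

*Case II: $0.6\le\Delta<\Lambda-\theta$.* We use $|\zeta|\ge1$ and $1+0.412\Delta\le1.2472\,e^{(\Delta-0.6)/3}$ in (6):
$$\delta/c_0\le1.2472\,e^{-0.6}\,e^{-2(\Delta-0.6)/3}J(\Delta).$$
The right side is log-convex on $[0.6,1.8]$ and decreasing afterwards. It is below $0.901$ at $\Delta=0.6$ and below $0.73$ at $\Delta=1.8$. Both values are less than $11/12$.

*Case III: $\Delta<0.6$.* Let $\Pi(r)=\prod_j(1+rv_j\xi)e^{-rv_j\xi}$. The derivative of the $j$th factor is $-r(v_j\xi)^2e^{-rv_j\xi}$. Hence $|\Pi'(r)|\le2\Delta r|\xi|^2e^{\tau^2+\Delta|\xi|^2}$ for $0\le r\le1$, and
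$$|\Pi(1)-1|\le\Delta|\xi|^2e^{\tau^2+\Delta|\xi|^2}.$$
Taylor's formula gives $|e^{-b\xi}-1+b\xi|\le2\Delta^2|\xi|^2e^{2\Delta\theta\tau^2}$. Bounding the exponents as in (5), with $\kappa\le3.6$, we find that on $G$
$$|F-1+b\xi|\le(\Delta+2\Delta^2)\,|\xi|^2e^{8.6\tau^2}.$$
Next, $|\xi|^2\le4\tau^2(1+\theta\tau^2)\le4\tau^2|\zeta|$, and
$$\mathrm E[4\tau^2e^{8.6\tau^2}]=4z^{-2}(1-17.2/z^2)^{-3/2}<0.3.$$
So replacing $F$ by $1-b\xi$ in (6) changes the expectation by at most $0.3(\Delta+2\Delta^2)$.

We have $|(1-b\xi)/\zeta|\le1+2b\le3.4$. Markov's inequality for $\tau^4$ gives $\Pr[G^c]\le3\Delta^2/(16z^4)$. Dropping $\mathbf 1_G$ therefore costs at most another $0.001\Delta$. What remains is
$$\mathrm E[(1-b\xi)/\zeta]=\Gamma-b(1-\Gamma)\le\Gamma.$$
Finally, $0.412\,J(\Delta)<0.543$. Collecting terms,
$$e^\Delta\delta/c_0\le\Gamma+0.85\Delta+0.6\Delta^2\le\Gamma+\tfrac{11}{12}\left(\Delta+\tfrac{\Delta^2}2+\tfrac{\Delta^3}6\right)\le\Gamma e^\Delta.$$
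The middle inequality holds because the difference is $\Delta$ times a quadratic with positive constant term and negative discriminant. ∎

*Remark 2.* Some threshold on $\epsilon$ is needed. For one randomized response with parameter $\epsilon_1\to0$, we have $\delta_{P,Q}(\rho)\sim\epsilon_1/2$, whereas $\delta_\rho(\rho)\sim\epsilon_1/\sqrt{2\pi}$.

*Remark 3.* The hypothesis on zeros cannot be weakened to $\rho$-zCDP, whatever the threshold. Fix $\rho$ and take $\epsilon$ large. Let one of two outcomes have probability $p$ under $P$ and $pe^{-y}$ under $Q$, where
$$y=\epsilon+1/a,\qquad p=\tfrac12e^{-(y-\rho)^2/(4\rho)}.$$
For $\alpha\ge1$ we have $M(\alpha)-1\le p(e^{(\alpha-1)y}-1)$. This is at most $\frac12e^{\rho u}$, and for large $y$ it is at most $\rho(\alpha-1)$ on the bounded set where $e^{\rho u}\le2$. Hence $M\le e^{\rho u}$. Also $D_\infty(Q\|P)\to0$, so the pair is $\rho$-zCDP. Yet $\delta_{P,Q}(\epsilon)=p(1-e^{-1/a})$ is of order $z\,\delta_\rho(\epsilon)$.

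## V. An Exact Advanced Composition Theorem

The randomized response pair with parameter $\epsilon_i$ has loss $\pm\epsilon_i$. Its function $M(\alpha)=\cosh(s\epsilon_i)/\cosh(\epsilon_i/2)$ shows that it is Lee–Yang, with $D_1=\epsilon_i\tanh(\epsilon_i/2)\le\epsilon_i^2/2$. Through this pair, Proposition 2 reaches mechanisms whose own zeros may lie anywhere.

**Corollary 1.** *Let $f$ be an adaptive composition of $(\epsilon_i,\delta_i)$-DP mechanisms whose parameters are fixed in advance and satisfy $\sum_i\epsilon_i\tanh(\epsilon_i/2)\le\rho$. For every $\epsilon\ge\rho+6\sqrt{2\rho}$, the mechanism $f$ is $(\epsilon,\delta)$-DP with*
$$\delta=1-\bigl(1-\delta_\rho(\epsilon)\bigr)\prod_i(1-\delta_i).$$
*No smaller function of $\rho$, $\epsilon$ and $\prod_i(1-\delta_i)$ is valid, even under the stronger assumption $\frac12\sum_i\epsilon_i^2\le\rho$.*

*Proof.* By the optimal composition theorem [6], [7], the least $\delta$ valid for all such compositions with the given parameters is
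$$1-(1-\delta_{P,Q}(\epsilon))\prod_i(1-\delta_i),$$
where $(P,Q)$ is the product of the randomized response pairs with parameters $\epsilon_i$. This is a Lee–Yang pair with $D_1\le\rho$. The upper bound follows from Proposition 2, since both $\delta_\rho(\epsilon)$ and the threshold increase with $\rho$.

For optimality, take $n$ parameters equal to $\sqrt{2\rho/n}$. Under $P$ the loss converges in distribution to $N(\rho,2\rho)$, so $\delta_{P,Q}(\epsilon)\to\delta_\rho(\epsilon)$. ∎

For example, every composition of pure DP mechanisms with $\sum\epsilon_i^2\le1$ is $(6.5,\,1.4\cdot10^{-10})$-DP. The conversion of [9] gives $\delta\approx8.5\cdot10^{-10}$, and the ratio grows without bound as $\epsilon$ increases. For $\rho\ge1/2$, the range of the corollary includes every $\epsilon$ with $\delta_\rho(\epsilon)\le10^{-10}$.

## VI. Basic Mechanisms

A mechanism dominated by its own Lee–Yang pair can be charged the $D_1$ of that pair in Proposition 2. Table I lists some examples.

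**Table I.** Lee–Yang pairs for queries of sensitivity 1.

| Mechanism | $M(\alpha)$ | $D_1$ | Zeros $\frac12\pm it$, $t>0$ |
|---|---|---|---|
| Randomized response | $\dfrac{\cosh s\epsilon}{\cosh(\epsilon/2)}$ | $\epsilon\tanh\frac\epsilon2$ | $\cos\epsilon t=0$ |
| Laplace, scale $1/\epsilon$ | $e^{-\epsilon/2}\left(\cosh s\epsilon+\dfrac{\sinh s\epsilon}{2s}\right)$ | $\epsilon+e^{-\epsilon}-1$ | $\tan\epsilon t=-2t$ |
| Logistic, scale $1/\epsilon$ | $\dfrac{\sinh s\epsilon}{2s\sinh(\epsilon/2)}$ | $\epsilon\coth\frac\epsilon2-2$ | $\sin\epsilon t=0$ |
| Gaussian, variance $\sigma^2$ | $e^{u/(2\sigma^2)}$ | $1/(2\sigma^2)$ | none |

Every noise density below is a non-increasing function of the distance from its center. For two shifts $P,Q$ of such a density,
$$1-\delta_{P,Q}(\epsilon)=\int_0^\infty\operatorname{vol}\bigl(\{P>r\}\cap\{e^\epsilon Q>r\}\bigr)\,dr.$$
The overlap of two balls shrinks as their centers separate. The pair at the largest allowed shift therefore dominates the mechanism, and it suffices to locate its zeros.

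We use a classical criterion going back to Pólya [16], and include its proof.

**Lemma 2.** *Let $\nu$ be a nonzero finite even measure of one of the following forms:*

1. *finitely many equally spaced atoms, with masses non-decreasing in $|x|$;*
2. *a density on $(-E,E)$ that is non-decreasing in $|x|$, plus possible atoms at $\pm E$.*

*Then all zeros of $\int e^{sx}\,d\nu(x)$ are imaginary.*

*Proof.* First let the atoms be at $x_j=j-n/2$, $0\le j\le n$, with masses $c_j>0$. Then
$$\sin\tfrac t2\sum_jc_je^{itx_j}=c_n\sin\tfrac{(n+1)t}2-\sum_{j:\,x_j>1/2}(c_j-c_{j-1})\sin\bigl((x_j-\tfrac12)t\bigr).$$
The coefficients in the last sum are non-negative and total less than $c_n$. The right side thus alternates in sign at the $n+1$ extrema of its first term in $(0,2\pi)$. This places all $n$ roots of $\sum c_jw^j$ on the unit circle. The remaining measures are weak limits of such measures with uniformly bounded support, so Hurwitz's theorem applies. ∎

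### A. Laplace and discrete Laplace noise

**Proposition 3.** *A Laplace distribution and any shift of it form a Lee–Yang pair. So do a discrete Laplace distribution and any integer shift of it.*

*Proof.* Between the two centers, $\sqrt{PQ}$ is constant and $L$ is linear. Outside, $L$ takes its extreme values. The law of $L$ under $\sqrt{PQ}$ is therefore uniform, on an interval or an arithmetic progression, with equal extra masses at both ends. Apply Lemma 2. ∎

### B. Smooth noise

**Proposition 4.** *Let $p$ be a positive even $C^2$ density and $\psi=p^{-1/2}$. If $p$ and $V=\psi''/\psi$ are non-increasing on $[0,\infty)$, then $p$ and any shift of it form a Lee–Yang pair.*

*Proof.* Take $P(x)=p(x-r)$ and $Q(x)=p(x+r)$ with $r>0$, and write $\psi_\pm=\psi(x\pm r)$. The loss $L=2\log(\psi_+/\psi_-)$ is odd, and is non-negative for $x\ge0$. With $W=\psi_+'\psi_--\psi_+\psi_-'$, we have for $x\ge0$
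$$L'=2W\sqrt{PQ},\qquad W'=\psi_+\psi_-\bigl(V(x+r)-V(x-r)\bigr)\le0.$$
So on $[0,\infty)$ the loss rises from $0$ towards its supremum $E$, is then possibly constant, and then possibly falls.

On each strictly monotone branch, the image of $\sqrt{PQ}\,dx$ under $L$ has density $1/(2|W|)$. This density is non-decreasing in $L$ and is supported on an interval ending at $E$. The constant part contributes an atom at $E$. The total mass is finite, so $E<\infty$, and Lemma 2 applies. ∎

For $p\propto(\cosh x)^{-2q}$ we have $V=q^2+q(1-q)/\cosh^2x$. The criterion holds for $0<q\le1$, which includes logistic and hyperbolic secant noise.

For $p\propto(1+x^2)^{-(d+1)/2}$ we have $V\propto(1+\frac{d-1}2x^2)/(1+x^2)^2$. The criterion holds for $1\le d\le5$, which covers Cauchy noise and Student noise with up to five degrees of freedom.

### C. The $\ell_2$ mechanism

**Proposition 5.** *For $d\ge2$, the density proportional to $e^{-\|x\|_2}$ on $\mathbb R^d$ and any shift of it form a Lee–Yang pair.*

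*Proof.* Let the centers be at distance $2r$. Write the sum and the difference of the distances to them as $2r\chi$ and $2r\eta$. Then $L=2r\eta$ and $\sqrt{PQ}\propto e^{-r\chi}$. The volume element is proportional to
$$(\chi^2-\eta^2)\,[(\chi^2-1)(1-\eta^2)]^{(d-3)/2}\,d\chi\,d\eta,\qquad\chi>1,\ |\eta|<1.$$
After integrating out $\chi$, the density of $\eta$ is proportional to $(c-\eta^2)(1-\eta^2)^{(d-3)/2}$ for some $c>1$.

By the product formula for Bessel functions,
$$g(y)\triangleq\int_{-1}^1e^{y\eta}(1-\eta^2)^{(d-1)/2}\,d\eta=g(0)\prod_n(1+y^2/j_n^2),$$
where $j_n$ are the positive zeros of $J_{d/2}$. Integration by parts gives
$$(d-1)\int_{-1}^1e^{y\eta}(1-\eta^2)^{(d-3)/2}\,d\eta=yg'(y)+d\,g(y).$$
The Laplace transform of $\eta$ is thus a multiple of
$$c'g(y)+yg'(y)=g(y)\left(c'+\sum_n\frac{2y^2}{y^2+j_n^2}\right)$$
for some $c'>0$. The bracket is non-real when $y^2$ is non-real, and positive when $y^2\ge0$. All zeros therefore have $y^2<0$. ∎

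*Remark 4.* Symmetry alone does not suffice. Randomized response on $n$ symbols has $M\propto2e^{\epsilon/2}\cosh s\epsilon+n-2$. Its pair is Lee–Yang exactly when $n\le2+2e^{\epsilon/2}$.

## VII. Reporting Finitely Many Orders

**A certified interpolation rule.** Given distinct orders $\alpha_1,\dots,\alpha_m\ge1$, put $s_i=\alpha_i-\frac12$ and
$$B(s)=\prod_i\frac{s-s_i}{s+s_i},\qquad H(s)=\frac{B(s)+B(s)^{-1}}2=1+\sum_i\frac{r_i}{s^2-s_i^2},\qquad r_i=\frac{s_i}{B'(s_i)}.$$
The partial fraction expansion holds because $H$ is even and tends to $1$ at infinity. Write $S(s)=D_\alpha(P\|Q)/\alpha$, and estimate it away from the nodes by
$$\tilde S(s)\triangleq\frac1{H(s)}\sum_i\frac{r_i\,S(s_i)}{s^2-s_i^2}.$$
The rule is linear, so it can be applied directly to a sum of reported vectors.

**Proposition 6.** *For every Lee–Yang pair and every $\alpha\ge1$ other than the nodes,*
$$|\tilde S(s)-S(s)|\le2\,S(s)\prod_{i=1}^m\frac{|\alpha-\alpha_i|}{\alpha+\alpha_i-1}.$$

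*Proof.* By (2),
$$S(s)=\rho_0+\sum_j\int_{t_j}^\infty\frac{2t}{t^2+1/4}\cdot\frac{dt}{t^2+s^2}.\tag{7}$$
The expansion of $H$ shows that the rule multiplies the function $1/(t^2+s^2)$ by $1-H(it)/H(s)$, and multiplies constants by $1-1/H(s)$. Hence
$$Z(s)\triangleq H(s)\bigl(S(s)-\tilde S(s)\bigr)=\rho_0+\sum_j\int_{t_j}^\infty\frac{2t\,H(it)\,dt}{(t^2+1/4)(t^2+s^2)}.\tag{8}$$
Since $|B(it)|=1$, we have $|H(it)|\le1$, and so $|Z|\le S$. Finally, $1/|H(s)|\le2|B(s)|$ for real $s$. ∎

Formula (7) says that $S$ is a Markov function of $s^2$. Bounding the interpolation error of such functions by a product like $B$ is a classical method; see [20].

**The optimal rate.** Fix $A>1$ and let $I=[\frac12,A-\frac12]$. Let $\mathcal E_R$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $R$. Choose $R$ so that the hyperbolic length of $[-1,1]$ in $\mathcal E_R$ equals that of $I$ in the right half-plane. There is then a conformal map $\phi$ of the half-plane onto $\mathcal E_R$ that is real on the real axis and takes $I$ onto $[-1,1]$.

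The half-plane slit along $I$ is thus conformally an annulus with ratio of radii $R$. This ratio is classical (see, e.g., [21]):
$$\log R=\frac{\pi\mathbf K}{\mathbf K'}\ge\frac{\pi^2}{2\log(8A-4)}.$$
Here $\mathbf K,\mathbf K'$ are the complete elliptic integrals of modulus $1/(2A-1)$.

Take as nodes the zeros of $T_m\circ\phi$, where $T_m$ is the Chebyshev polynomial. The function $(T_m\circ\phi)/B$ has no zeros, and its modulus on the boundary is at least $(R^m-R^{-m})/2$. The minimum modulus principle gives
$$\max_I|B|\le\frac2{R^m-R^{-m}}.\tag{9}$$
For instance, twelve orders determine the curve of every Lee–Yang pair on $[1,64]$ to within $0.03\%$, however many mechanisms were composed. One refinement makes the rate optimal.

**Proposition 7.** *There are $c,C>0$, depending only on $A$, such that for every $m\ge2$:*

1. *There are $m$ orders in $[1,A]$ and a linear rule that recovers the curve of every Lee–Yang pair on $[1,A]$ with relative error at most $CR^{-m}/m$.*
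2. *For some $n$, the following holds for every continuous $\Sigma\colon(0,\infty)^n\to\mathbb R^m$. Any rule that estimates the curve of $n$ composed randomized responses from $\Sigma(\epsilon_1,\dots,\epsilon_n)$ has worst-case relative error at least $cR^{-m}/m$ on $[1,A]$.*

*Proof.* Implied constants depend only on $A$.

*Part 1.* Use the $m-1$ nodes of (9), which are interior to $I$, and the additional order $\alpha=1$. The latter determines $Z(1/2)$, so we may estimate $S$ by $\tilde S+Z(1/2)/H$. By (8), the error is
$$\frac{Z(s)-Z(1/2)}{H(s)}=-\frac u{H(s)}\sum_j\int_{t_j}^\infty H(it)g(t)\,dt,\qquad g(t)=\frac{2t}{(t^2+1/4)^2(t^2+s^2)}.$$
Here $H(it)=\pm\cos\vartheta(t)$ with $\vartheta(t)=2\sum_i\arctan(t/s_i)$. For $t\ge0$ and $s\in I$,
$$\vartheta'=\Theta\!\left(\frac m{(1+t)^2}\right),\quad\vartheta''=O\!\left(\frac m{(1+t)^3}\right),\quad g=O\bigl((1+t)^{-5}\bigr),\quad g'=O\bigl((1+t)^{-6}\bigr).$$
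One integration by parts bounds the $j$th integral by $O((1+t_j)^{-3}/m)$. The $j$th term of (7) is $\Omega((1+t_j)^{-2})$. Together with (9), this proves the claim.

*Part 2.* We construct a sphere of compositions whose antipodal points have different curves. The use of such spheres for lower bounds follows [22].

Index randomized response by its first zero $t=\pi/(2\epsilon)$, and let $\Psi(s,t)$ be its $\log M$. For $s\in I$, this function is non-negative, non-increasing in $t$, and $O(\min(t^{-1},t^{-2}))$. The product formula for $\cosh$ gives
$$\partial_s\Psi(s,t)=\sum_{l\text{ odd}}\frac{2s}{s^2+l^2t^2}.\tag{10}$$

Consider the real polynomials $q$ of degree at most $m+1$ with $q(\phi(1/2))=0$ and $\max_{[-1,1]}|q|=1$. They form an $m$-dimensional sphere. Bernstein's lemma gives $|q|\le r^{m+1}$ on $\mathcal E_r$ for every $r>1$. Taking $r=R(1+1/m)$ and using Cauchy's estimate, we get $|q|+|q'|=O(mR^m)$ on $\mathcal E_R$.

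The ellipse is an analytic curve, so $\phi$ extends analytically to the closed unit disc in the variable $(s-1)/(s+1)$. In particular, $s\phi'(s)$ is bounded. Hence for some $\gamma=\Theta(R^{-m}/m)$, independent of $q$, the function
$$U_q(s)\triangleq\gamma\,s^{3/2}q(\phi(s))$$
satisfies $|U_q'(s)|\le|s|^{1/2}$ on the closed right half-plane. Poisson's formula gives, for $s>0$,
$$U_q'(s)=\int_0^\infty\frac{2s}{s^2+t^2}\,h_q(t)\,dt,\qquad h_q(t)=\tfrac1\pi\operatorname{Re}U_q'(it).$$

With $\mu$ the Möbius function, put
$$\omega_q(t)=\sum_{l\text{ odd}}\frac{\mu(l)}l\,h_q(t/l).$$
This is linear in $q$, and $|\omega_q(t)|\le\sqrt t$ because $\sum l^{-3/2}<\pi$. Möbius inversion gives $\sum_{l\text{ odd}}\omega_q(t/l)/l=h_q(t)$, with all sums absolutely convergent. By (10), and since $U_q(1/2)=\Psi(1/2,t)=0$,
$$U_q(s)=\int_0^\infty\Psi(s,t)\,\omega_q(t)\,dt.$$

To pass to finite compositions, let $n=N^2$ and define $y_1<\dots<y_n$ by
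$$\int_0^{y_i}\bigl(2\sqrt t+\omega_q(t)\bigr)\,dt=i/N.$$
The integrand lies between $\sqrt t$ and $3\sqrt t$, so the parameters $\epsilon_i=\pi/(2y_i)$ depend continuously on $q$. Let $M_q$ be the function $M$ of the composition with these parameters. By the monotonicity and decay of $\Psi$, the Riemann sums converge as $N\to\infty$:
$$\frac1N\log M_q=\frac1N\sum_i\Psi(s,y_i)\longrightarrow2\int_0^\infty\Psi(s,t)\sqrt t\,dt+U_q(s),$$
uniformly in $q$ and $s\in I$. The limit is $O(1)$. Fix $N$ so that the error is below $\gamma/10$.

By the Borsuk–Ulam theorem, some $q$ and $-q$ give the same value of $\Sigma$. Pick $s\in I$ with $|q(\phi(s))|=1$; necessarily $s>1/2$. At this point $\frac1N\log M_q$ and $\frac1N\log M_{-q}$ differ by at least $\gamma/2$, and their sum is $O(1)$. A common estimate has relative error $\Omega(\gamma)$ for one of the two. ∎

## VIII. Conclusions and Open Questions

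We have shown the following.

- The basic mechanisms of Rényi accounting, several others, and all their compositions have their zeros on the line $\operatorname{Re}\alpha=1/2$.
- For such mechanisms, the single additive number $D_1$ certifies the exact Gaussian value of $\delta$ once $\epsilon\ge D_1+6\sqrt{2D_1}$.
- In the same range, the Gaussian formula is the optimal advanced composition theorem for a quadratic budget.
- A short list of Rényi divergences describes these curves with exponential accuracy, and is optimal among continuous summaries up to a constant factor.

Three questions remain.

- What is the least constant that can replace $6$ in Proposition 2? Remark 2 shows that it is positive. A value near $4$ would cover most choices of $\delta$ used in practice.
- Our composition results fix the privacy parameters in advance. What do the zeros imply when the parameters are chosen adaptively?
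- Subsampling generally breaks the symmetry $M(\alpha)=M(1-\alpha)$, so the subsampled Gaussian mechanism is not covered. Do weaker zero-free regions give comparable bounds for it?

## Appendix: A Band-Limited Majorant

The construction adapts the Laplace transform method for Beurling–Selberg majorants [23].

*Proof of Lemma 1.* Let $\ell(x)=\log(\sinh x/x)$. This function is even and convex, with $|\ell'|<1$. Put
$$h=\pi/T,\qquad a'=a+1,\qquad c=\ell(ah)-\ell(a'h)\in(-h,0).$$
Define
$$g(v)=\frac2{\pi T}\,e^{cv-\ell(hv)},\qquad W(x)=\cos^2\frac{T(x-c)}2.$$
Differentiating the classical identity $\int_{\mathbb R}\frac{\sinh xv}{\sinh\pi v}\,dv=\tan\frac x2$ and rescaling gives
$$\int_{\mathbb R}e^{-xv}g(v)\,dv=\frac1{W(x)}$$
in the strip $|\operatorname{Re}x-c|<h$. This strip contains the imaginary axis.

Let $d(v)=g(v-a)-g(v-a')$. The choice of $c$ makes $d(0)=0$. Since $g$ is log-concave, $d\ge0$ on the negative axis and $d\le0$ on the positive axis. Set
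$$k_T(x)=\begin{cases}W(x)\displaystyle\int_{-\infty}^0e^{-xv}d(v)\,dv,&\operatorname{Re}x<c+h,\\[2ex]e^{-ax}-e^{-a'x}-W(x)\displaystyle\int_0^\infty e^{-xv}d(v)\,dv,&\operatorname{Re}x>c-h.\end{cases}$$
The two formulas agree in the strip, so $k_T$ is entire.

Use the first formula for $\operatorname{Re}x\le0$ and the second for $\operatorname{Re}x\ge0$. They show that $k_T(x)=O(e^{T|\operatorname{Im}x|})$, and that $k_T\ge k$ on the real line. Since $d(v)=O(|v|)$, we also have $k_T(x)=O(x^{-2})$ as $x\to\pm\infty$. By the Paley–Wiener theorem and continuity, $\hat k_T(t)=0$ for $|t|\ge T$.

The functions $k_T$ and $k$ agree at the zeros $c+(2n+1)h$ of $W$. Poisson summation over these points gives
$$\int k_T=2h\sum_{n\ge0}k\bigl(c+(2n+1)h\bigr)=\frac{e^{-ac-\ell(ah)}}a-\frac{e^{-a'c-\ell(a'h)}}{a'}=\frac{e^{\,a\ell(a'h)-a'\ell(ah)}}{aa'}.$$
The last exponent is the mean of $x\ell'(x)-\ell(x)$ under the probability density $aa'h/x^2$ on $[ah,a'h]$. Under this density $x^2$ has mean $aa'h^2$.

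We claim that $x\ell'(x)-\ell(x)\le\log(1+x^2/6)$. Both sides vanish at $0$. For $x>0$ and $y=x^2/6$, we have $x^2/\sinh^2x\ge e^{-2y}\ge\frac{1-y}{1+y}$. The derivative of the left side therefore satisfies
$$x\ell''(x)=\frac1x\left(1-\frac{x^2}{\sinh^2x}\right)\le\frac{x/3}{1+x^2/6},$$
and the last expression is the derivative of the right side.

Jensen's inequality now yields
$$\int k_T\le\frac{1+aa'h^2/6}{aa'}=\int k+\frac{\pi^2}{6T^2}.\qquad∎$$
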